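# Rate-optimal synchronous designs for estimating covariance kernels with a kink on the diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ copies of a Gaussian process are observed with Gaussian errors at $p$ common design points, and that the covariance kernel is analytic on the closed triangle above the diagonal. As for Brownian motion, it may have a kink on the diagonal. We show that some design allows estimation at the $\sqrt n$-rate in the supremum norm if and only if
$$p\gtrsim(\log n)^{5/4}(\log\log n)^{1/2}.$$
The lower bound covers all designs and all estimators. It is attained by a linear estimator on an explicit multiscale design. Equidistant and Chebyshev designs need at least order $(\log n/\log\log n)^2$ points, while order $\log n\log\log n$ suffices for kernels analytic on the whole square. For $C\log n\le p\le(\log n)^{5/4}$ the minimax risk under the best design is $(\log\log n/n)^{1/2}\exp((\log n)^5/p^4)$, up to constants in front and in the exponent. We also obtain the minimax rate under the best design for kernels that polynomials of degree $m$ approximate on the triangle at rate $m^{-\gamma}$, $\gamma\ge4$. Its discretization term is $p^{-4\gamma/5}$, whereas equidistant designs cannot do better than $p^{-\gamma/2}$.

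*Keywords.* Covariance kernel, functional data, minimax lower bounds, norming sets, supremum norm, synchronous design

## 1 Introduction

Functional data are often recorded at design points that are the same for all curves. A basic question is how many points are needed before discrete, noisy observation costs nothing in the rate of convergence. For the mean function this was answered by Cai and Yuan (2011) in $L_2$ and by Berger, Hermann and Holzmann (2023) in the supremum norm.

Covariance kernels have an additional feature. If the paths are rough, the kernel is not smooth across the diagonal, although it may be very smooth on either side. Mohammadi and Panaretos (2024) therefore smooth only over the triangle above the diagonal. For synchronous designs and kernels that are $\gamma$-Hölder on this triangle, Berger and Holzmann (2024) prove that the sup-norm minimax rate is
$$\max\Big(p^{-\gamma},\ \Big(\frac{\log(np)}{np}\Big)^{\frac{\gamma}{2\gamma+1}},\ n^{-1/2}\Big).\tag{1}$$
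This is the rate for a univariate mean function. The kink has no effect on it, and no design improves on the equidistant one. Related rates for principal components are given by Holzmann and Wilk (2026) and Bourarach et al. (2026). Yan and Yao (2026) treat bivariate approximation classes when each curve has its own design points.

In the present paper we ask how far smoothness above the diagonal can reduce the number of design points. By (1), order $n^{1/(2\gamma)}\log n$ points give the $\sqrt n$-rate. The standard examples, Brownian motion and the Ornstein–Uhlenbeck process, have kernels that are even analytic on the triangle. The univariate analogy suggests that about $\log n$ well-placed points should suffice for such kernels.

We show that this is false. In the Gaussian model, order $(\log n)^{5/4}(\log\log n)^{1/2}$ points are necessary and sufficient. The kink now has a price, and the design matters. We also determine the risk below the threshold, up to constants in the exponent. The same phenomenon changes polynomial rates. Let $\gamma\ge4$, and enlarge the Hölder class to all kernels whose polynomial approximation error on the triangle is $O(m^{-\gamma})$. Then the minimax rate under the best design is
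$$\max\Big(p^{-4\gamma/5},\ \Big(\frac{\log(np)}{np^2}\Big)^{\frac{2\gamma}{4\gamma+5}},\ n^{-1/2}\Big).\tag{2}$$

Both results rest on an extremal problem: how large can a polynomial of degree $m$ be on the triangle if it is bounded by one at all pairs of design points? On an interval with $p$ equidistant points, the logarithm of this growth is of order $m^2/p$ (Coppersmith and Rivlin, 1992). Platte, Trefethen and Kuijlaars (2011) and Adcock, Platte and Shadrin (2019) derive limits for the stable recovery of analytic functions from such bounds. On a triangle, $O(m^2)$ freely placed points prevent growth (Kroó, 2011; see Dai and Prymak, 2022, for all convex bodies). A synchronous design, however, only supplies a Cartesian product. We prove that for the best product with $p\ge Cm$ the growth is $\exp(m^5/p^4)$, up to constants in front and in the exponent. To our knowledge this is new.

Our designs superimpose coprime grids at many scales. Such grids, and sparse rulers, are familiar from the estimation of stationary covariances (Vaidyanathan and Pal, 2011; Eldar et al., 2020). Adding close pairs to a grid is common in geostatistics (Diggle and Lophaven, 2006). We do not assume stationarity, so small lags have to be provided at every location.

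Section 2 introduces the model and the smoothness classes. Section 3 contains the upper and lower bounds and the resulting rates. Section 4 compares these with regular designs and with kernels without a kink, and Section 5 lists open questions. All proofs are in Section 6.

We write $a\lesssim b$ if $a=O(b)$, and $a\simeq b$ if also $b\lesssim a$. The supremum norm over a set $A$ is $\|\cdot\|_A$. The positive constants $c$ and $C$ may change from line to line, and never depend on $n$, $p$, $m$ or the design.

## 2 The model, smoothness classes and designs

We observe
$$Y_{i,j}=\mu(x_j)+Z_i(x_j)+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p,$$
where $n\ge2$ and the *design* $X=\{x_1<\dots<x_p\}\subset[0,1]$ is non-random. The mean $\mu$ is arbitrary. The $Z_i$ are independent copies of a centered process $Z$ with covariance kernel $\Gamma$. The errors are centered, independent, and independent of the $Z_i$.

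By symmetry it is enough to estimate $\Gamma$ on $T=\{(x,y):0\le x\le y\le1\}$. We call $(x_j,x_k)$ with $j<k$ a *design pair*. Our estimators have the linear form used by Berger and Holzmann (2024),
$$\hat\Gamma(v)=\sum_{j<k}w_{j,k}(v)\,z_{j,k},\qquad z_{j,k}=\frac1{n-1}\sum_{i=1}^n(Y_{i,j}-\bar Y_j)(Y_{i,k}-\bar Y_k),\qquad v\in T,\tag{3}$$
where $\bar Y_j=n^{-1}\sum_iY_{i,j}$. They do not depend on $\mu$.

Let $\Pi_m$ be the space of real bivariate polynomials of total degree at most $m$, and set
$$E_m(\Gamma)=\inf_{P\in\Pi_m}\|\Gamma-P\|_T.$$
Let $L>0$, and let $\psi:\mathbb N\to(0,\infty)$ be non-increasing with $\sup_mm^4\psi(m)<\infty$. We define
$$\mathcal G(\psi,L)=\big\{Z\text{ centered Gaussian}:\ \|\Gamma\|_T\le L,\ \ E_m(\Gamma)\le L\psi(m)\text{ for all }m\ge1\big\}.$$

**Example 1** (Kernels analytic on the triangle). For $\psi(m)=e^{-\rho m}$ with $\rho>0$ we denote the class by $\mathcal A(\rho,L)$. A kernel satisfies its conditions for some $\rho$ and $L$ exactly if $\Gamma_{|T}$ extends analytically to a neighborhood of $T$ (Siciak, 1962). Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process are examples.

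**Example 2** (Finite smoothness). For $\psi(m)=m^{-\gamma}$ with $\gamma\ge4$ we denote the class by $\mathcal B(\gamma,L)$. By Jackson's theorem it contains the Gaussian $\gamma$-Hölder class of Berger and Holzmann (2024), up to a change of $L$. It is larger because polynomial approximation tolerates less smoothness at the boundary (Ditzian and Totik, 1987). For instance, a Matérn kernel with index $\nu>1$, $2\nu\notin\mathbb N$, has singular part $|x-y|^{2\nu}$. Its Hölder order on $T$ is only $2\nu$, but $E_m(\Gamma)\lesssim m^{-4\nu}$.

For a class $\mathcal F$ of processes and i.i.d. $\mathcal N(0,\sigma^2)$ errors with fixed $\sigma>0$, let
$$R_n(X;\mathcal F)=\inf_{\hat G}\ \sup_{\mu,\ Z\in\mathcal F}\mathbb E\|\hat G-\Gamma\|_T,\qquad R^*_{n,p}(\mathcal F)=\inf_{|X|=p}R_n(X;\mathcal F).$$
The first infimum runs over all estimators, which may use $\sigma$.

## 3 Optimal rates of convergence

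Throughout, $m$ denotes a polynomial degree, and
$$\tau=m^{5/4}/p.$$

### 3.1 Upper bounds

The upper bound does not require Gaussian distributions.

**Assumption 1** (Hölder paths). There are $0<\beta\le1$, $C_Z>0$ and a random variable $M_Z$ with $\mathbb E[M_Z^4]+\mathbb E[Z(0)^4]\le C_Z$ such that, almost surely, $|Z(x)-Z(y)|\le M_Z|x-y|^\beta$ for all $x,y$.

**Assumption 2** (Sub-Gaussian errors). We have $\mathbb E\exp(s\epsilon_{i,j})\le\exp(s^2\sigma^2/2)$ for all $s\in\mathbb R$ and all $i,j$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $m\ge2$ and $p\ge C_0m$ there are a design with $p$ points and weights in (3), both depending only on $m$ and $p$, such that under Assumptions 1 and 2 and for $n\ge\max(2,\log m)$,*
$$\mathbb E\|\hat\Gamma-\Gamma\|_T\le C\,e^{C_0\tau^4}\Big(E_m(\Gamma)+\frac{1+\tau\sqrt{\log m}}{\sqrt n}\Big).$$
*Here $C$ depends only on $\beta$, $C_Z$ and $\sigma$. Assumption 1 holds uniformly over $\mathcal G(\psi,L)$ for the continuous versions of the processes.*

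The proof is given in Sections 6.2 and 6.3.

**Remark 1** (The origin of the exponent). The following count explains the value $5/4$. Away from the corners and at distance $t\ge m^{-2}$ from the diagonal, a polynomial of degree $m$ resolves lengths $1/m$ along the diagonal and $\sqrt t/m$ across it. A square of side $1/m$ on the diagonal thus carries about $\sqrt m$ degrees of freedom. Whatever the design, a typical such square contains $O((p/m)^2)$ design pairs. The two numbers balance at $p\simeq m^{5/4}$.

### 3.2 Lower bounds

**Theorem 2.** *There are absolute constants $c_0\in(0,1]$ and $m_0$, and a constant $c=c(\psi,L,\sigma)>0$, such that for every $n\ge2$, every design $X$ with $p$ points and every $m$ with $m_0\le m\le p$,*
$$R_n(X;\mathcal G(\psi,L))\ge c\min\Big(\psi(m),\ \tau e^{c_0\tau^4}\sqrt{\frac{\log m}{n}}\Big).\tag{4}$$
*Moreover, for every design with $p\ge1$ points,*
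$$R_n(X;\mathcal G(\psi,L))\ge c\max\big(\psi(p),\,n^{-1/2}\big).\tag{5}$$

The proof is given in Section 6.4. It uses $\mu=0$, so knowing the mean does not help.

**Remark 2** (Growth of polynomials). Let
$$B(m,p)=\inf_{|X|=p}\ \sup\Big\{\|P\|_T:\ P\in\Pi_m,\ \max_{j<k}|P(x_j,x_k)|\le1\Big\}.$$
Display (10) and Lemma 6 below, together with $B(m,p)\ge1$, show that for $m\ge m_0$ and $p\ge C_0m$,
$$c\exp(c_0m^5/p^4)\le B(m,p)\le2\exp(C_0m^5/p^4).$$
This is the analogue of the Coppersmith–Rivlin theorem mentioned in the introduction. A product set needs order $m^{5/2}$ points to prevent growth, although $\dim\Pi_m\simeq m^2$.

### 3.3 Minimax rates under the best design

**Theorem 3.** *Let $\mathcal A=\mathcal A(\rho,L)$ and $\tau_n=(\log n)^{5/4}/p$. There are constants $c,C,C_*>0$, depending only on $\rho,L,\sigma$, such that the following holds for sufficiently large $n$.*

*(i) If $p\ge C_*\log n$, then*
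$$c\Big(1+\tau_ne^{c\tau_n^4}\sqrt{\log\log n}\Big)\le\sqrt n\,R^*_{n,p}(\mathcal A)\le C\Big(1+\tau_ne^{C\tau_n^4}\sqrt{\log\log n}\Big).$$

*(ii) If $p<C_*\log n$, then $ce^{-\rho p}\le R^*_{n,p}(\mathcal A)\le Ce^{-cp}$.*

*In particular, along a sequence $p=p_n$ we have $R^*_{n,p}(\mathcal A)\lesssim n^{-1/2}$ if and only if $p\gtrsim(\log n)^{5/4}(\log\log n)^{1/2}$.*

**Theorem 4.** *Let $\gamma\ge4$. For sufficiently large $n$ and $p$, the risk $R^*_{n,p}(\mathcal B(\gamma,L))$ is bounded above and below by multiples of (2), with constants depending only on $\gamma,L,\sigma$.*

Both proofs are in Section 6.5.

**Remark 3** (Comments on the rates). The intermediate term in (2) involves the number $np^2$ of observed products, whereas that in (1) involves the number $np$ of observations. The $\sqrt n$-rate over $\mathcal B(\gamma,L)$ starts at $p\simeq n^{5/(8\gamma)}\sqrt{\log n}$. For the Matérn kernels of Example 2, our design improves the discretization bound $p^{-2\nu}$ given by (1) to $p^{-16\nu/5}$.

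## 4 Comparison with regular designs and with kernels without a kink

### 4.1 Regular designs

For $\kappa>0$, call a design *$\kappa$-separated* if $x_{j+1}-x_j\ge\kappa/p$ whenever $j<p$ and $x_j\in[1/4,3/4]$. This covers equidistant designs, Chebyshev designs, and the designs generated by a bounded density in Berger and Holzmann (2024).

**Theorem 5.** *Fix $\kappa,\rho,L,\sigma>0$ and $\gamma\ge4$. There is $c>0$ such that, for sufficiently large $n$ and $p$, every $\kappa$-separated design satisfies*
$$R_n(X;\mathcal B(\gamma,L))\ge c\,p^{-\gamma/2},\qquad\sqrt n\,R_n(X;\mathcal A(\rho,L))\ge c\,p^{-2}\exp\Big(\frac{c\log n}{\sqrt p}\Big).$$
*Hence such designs attain the $\sqrt n$-rate over $\mathcal A(\rho,L)$ only if $p\gtrsim(\log n/\log\log n)^2$.*

### 4.2 Kernels without a kink

The next result shows that the exponent $5/4$ is caused by the diagonal.

**Proposition 6.** *Suppose that Assumptions 1 and 2 hold and that $\inf_{P\in\Pi_m}\|\Gamma-P\|_{[0,1]^2}\le Le^{-\rho m}$ for all $m\ge1$. There are a design with $O(\log n\log\log n)$ points and an estimator, depending only on $n$ and $\rho$, with $\mathbb E\|\hat\Gamma-\Gamma\|_T\lesssim n^{-1/2}$ uniformly over such processes.*

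Both results are proved in Section 6.6.

## 5 Conclusions and discussion

Over Hölder classes, restricting smoothness to the triangle is free. Over the classes considered here it is not, because a product design cannot concentrate its pairs along the whole diagonal as efficiently as an unrestricted point set. Theorems 3 and 4 quantify this loss.

The results are asymptotic. The constants in our construction are large, and we make no claim about its performance at realistic sample sizes. We have not determined the constant in the exponent in Theorem 3, the exact threshold for separated designs, or the rates for $\gamma<4$. In the last case, positive semidefiniteness may restrict the perturbations available for a lower bound.

## 6 Proofs

### 6.1 Auxiliary results on polynomials

We use the following classical facts. See DeVore and Lorentz (1993), and Wilhelmsen (1974) for (P3).

- **(P1)** If a trigonometric polynomial $g$ of degree $d$ satisfies $|g|\le1$ on $\mathbb R$, then $|g'|\le d$ on $\mathbb R$ and $|g(\zeta)|\le e^{d|\operatorname{Im}\zeta|}$ on $\mathbb C$.
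- **(P2)** If a polynomial $f$ of degree $d$ satisfies $|f|\le1$ on $[-1,1]$, then $|f(u)|\le(|u|+\sqrt{u^2-1})^d$ for real $u$ with $|u|\ge1$.
- **(P3)** The first partial derivatives of $P\in\Pi_m$ are bounded on $T$ by $Cm^2\|P\|_T$.
- **(P4)** A function $f\in C^r[-1,1]$ is within $C_rd^{-r}\|f\|_{C^r}$ of a polynomial of degree $d\ge1$. The polynomial can be taken even if $f$ is even.

For odd $\nu$ let $S_\nu(u)=\sin(\nu\arcsin u)/(\nu u)$. This is an even polynomial of degree $\nu-1$, and
$$|S_\nu(u)|\le\min\Big(1,\frac1{\nu|u|}\Big)\ \text{ for }|u|\le1,\qquad S_\nu(u)\ge\frac2\pi\ \text{ for }|u|\le\frac1\nu.\tag{6}$$
The barycentric coordinates of $v=(x,y)$ are $(b_1(v),b_2(v),b_3(v))=(x,\,y-x,\,1-y)$. We set $T_\theta=\{v:\min_lb_l(v)\ge\theta^2\}$.

**Lemma 1.** *Let $0\ne P\in\Pi_m$.*

*(i) If $v,v'\in T$ and $|\sqrt{b_l(v)}-\sqrt{b_l(v')}|\le\eta$ for $l=1,2,3$, then $|P(v)-P(v')|\le6m\eta\|P\|_T$.*

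*(ii) For $0<\theta\le1/4$ we have $\|P\|_T\le e^{7m\theta}\|P\|_{T_\theta}$.*

*(iii) Let $\nu$ be odd with $16\le\nu\le m$. There is $\tilde P\in\Pi_{343m}$ with $|\tilde P|\le|P|$ on $T$ and*
$$\|\tilde P\|_{T_{1/\nu}}=\|\tilde P\|_T\ge e^{-114m/\nu}\|P\|_T.$$

*Proof.* (i) We use the standard lifting to the sphere; see Bos, Levenberg and Waldron (2008). The polynomial $\xi\mapsto P(\xi_1^2,\xi_1^2+\xi_2^2)$ has degree at most $2m$ and is bounded by $\|P\|_T$ on the unit sphere of $\mathbb R^3$. The points $(\sqrt{b_l(v)})_l$ and $(\sqrt{b_l(v')})_l$ have geodesic distance at most $\frac\pi2\sqrt3\,\eta\le3\eta$. Apply (P1) on a great circle through them.

(ii) Let $v_c$ be the centroid of $T$ and let $v\in T$. Then $v_c+s(v-v_c)\in T_\theta$ for $0\le s\le1-3\theta^2$. By (P2) in the variable $s$,
$$|P(v)|\le\Big(\frac{1+\sqrt3\theta}{1-\sqrt3\theta}\Big)^m\|P\|_{T_\theta}\le e^{7m\theta}\|P\|_{T_\theta}.$$

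(iii) Let $w=\prod_{l=1}^3\big(1-S_\nu^2(\sqrt{b_l})\big)\in\Pi_{3\nu}$. By (6) we have $0\le w\le1$ on $T$, $w\le0.6$ on $T\setminus T_{1/\nu}$, and $w\ge0.8$ on $T_{4/\nu}$. Put $d=\lceil113m/\nu\rceil\le114m/\nu$ and $\tilde P=Pw^d$. By (ii) and $4/3\ge e^{1/4}$,
$$\|\tilde P\|_T\ge0.8^de^{-28m/\nu}\|P\|_T>0.6^d\|P\|_T\ge\|\tilde P\|_{T\setminus T_{1/\nu}}.$$
All claims follow. ∎

### 6.2 Construction of the designs

The building block is a pair of coprime grids, restricted to a union of windows.

**Lemma 2.** *Let $0<W\le A$, $0<D\le A$, $\omega>0$ and $K\in\mathbb N$, and put $\delta=\min(W,D)/K$. There is a set $S\subset\mathbb R$ with*
$$|S|\le20\,\frac AW\Big(K+\sqrt{K\min(W,D)/\omega}\Big)$$
*and the following property. For all $x\in[0,A]$ and $t\in[0,D]$ there are $t'\in(t-\omega,t]$ and an arithmetic progression $u_1,\dots,u_K$ in $[x-W,x+W]$ with step $\delta$, such that all $u_l$ and $u_l+t'$ lie in $S$.*

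*Proof.* Let $a=\lceil\sqrt{\delta/\omega}\rceil$ and
$$U=\bigcup_{l=0}^{\lfloor A/W\rfloor}[lW,\,lW+2D],\qquad S=U\cap\Big(\frac\delta a\mathbb Z\cup\frac\delta{a+1}\mathbb Z\Big).$$
The set $U$ is covered by at most $4A/W$ intervals of length $K\delta$. If $D\le W$, use two for each $l$. Otherwise use $U\subset[0,3A]$. Each interval contains at most $5Ka$ points of $S$, which gives the bound on $|S|$.

Let $t'=g\delta/(a(a+1))$ with the largest $g\in\mathbb N_0$ for which $t'\le t$. Then $t'>t-\omega$ and $t'=g\delta/a-g\delta/(a+1)$. Hence every $u\in g\delta/(a+1)+\delta\mathbb Z$ lies in the second grid, and $u+t'$ lies in the first. For $l=\lfloor x/W\rfloor$, the interval $[lW,lW+K\delta)$ contains $K$ such points $u$. They are within $W$ of $x$, and both $u$ and $u+t'$ lie in $U$. ∎

Fix $m\ge2$. Let $M=2^J$ be the power of two in $[2^{19}m,2^{20}m)$, and put $\theta_0=32/M$. Call $v'\in\mathbb R^2$ *close* to $v\in T_{\theta_0}$ if
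$$|b_l(v')-b_l(v)|\le8\sqrt{b_l(v)}/M,\qquad l=1,2,3.$$
The right-hand side is at most $b_l(v)/4$, so $v'$ then lies in the interior of $T$. Since $343m\le2^{-10}M$, Lemma 1(i) gives
$$|P(v')-P(v)|\le\|P\|_T/20\qquad\text{for all }P\in\Pi_{343m}.\tag{7}$$

We use two designs. Each consists of the points in $[0,1]$ that belong to one of the following blocks or to its image under $x\mapsto1-x$.

- The Chebyshev block $X_c=\{\sin^2(l/(K_cM)):l\in\mathbb N_0,\ l\le\pi K_cM/2\}$, which has at most $2K_cM$ points.
- For integers $0\le r\le s\le J_*$, the set $X_{r,s}$ from Lemma 2 with $A=4^{-r}$, $D=4^{-s}$ and $\omega=2^{-s}/M$.

The parameters $K_c$, $J_*$, $K$ and $W$ are specified in Lemmas 3 and 4.

The reflection $(x,y)\mapsto(1-y,1-x)$ preserves $T_\theta$, polynomial degrees, closeness and the set of design pairs. When looking for design pairs near $v=(x,y)\in T_{\theta_0}$, we may therefore assume that $x\le1-y$. Put $t=y-x$.

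*Case (a): $t\ge x$.* Write $x=\sin^2\alpha_1$ and $y=\sin^2\alpha_2$ with $\alpha_1,\alpha_2\in[\theta_0,\pi/2]$. Each interval $(\alpha_l-1/M,\alpha_l]$ contains $K_c$ of the angles that define $X_c$. Matching them in increasing order gives $K_c$ pairs $(x',y')$. By Taylor's formula,
$$|x'-x|\le2\sqrt{x(1-x)}/M+M^{-2}\le3\sqrt{\min(x,1-x)}/M,$$
and likewise for $y$. Since $x\le t$ and $y\le2t$, we also get $|y'-x'-t|\le8\sqrt t/M$. So all $K_c$ pairs are close to $v$.

*Case (b): $t<x$.* Define $r\le s\le J$ by $4^{-r-1}<x\le4^{-r}$ and $4^{-s-1}<t\le4^{-s}$. If $s\le J_*$, Lemma 2 applied to $X_{r,s}$ provides $t'$ and $u_1,\dots,u_K$. We have $2^{-r}\le2\sqrt x$, $\omega\le2\sqrt t/M$ and $t<x\le1-y$. Therefore
$$(u,u+t')\text{ is close to }v\quad\text{whenever }|u-x|\le2^{-r}/M.\tag{8}$$

An *$N$-group* is a set $G$ of $N$ design pairs that involves $2N$ distinct design points. We write $f_G$ for the average of $f$ over $G$.

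**Lemma 3.** *There is an absolute constant $C_1$ such that for $m\ge2$ and $1\le N\le\lceil\log m\rceil$ there are a design with at most $C_1\sqrt N\,m^{5/4}$ points and a family $\mathcal S$ of at most $m^{C_1}$ $N$-groups with*
$$\|P\|_T\le2\max_{G\in\mathcal S}|P_G|\qquad\text{for all }P\in\Pi_m.$$

*Proof.* Take $J_*=J$, $K_c=K=2N$ and $W=2^{-r}/M$. By Lemma 2,
$$|X_{r,s}|\le20M2^{-r}\Big(2N+\sqrt{2N\min(2^s,M2^{-s})}\Big).$$
Summing over $r$ and $s$, the design has at most $CM(NJ+\sqrt NM^{1/4})$ points. Since $N\le J$, this is at most $C\sqrt Nm^{5/4}$.

In both cases (a) and (b), each $v\in T_{\theta_0}$ has $2N$ close design pairs with distinct first coordinates and distinct second coordinates. Viewed as edges between design points, they form disjoint increasing paths. Taking every second edge of each path, we select an $N$-group by a fixed rule.

This group is determined by its block and by the first of the $2N$ pairs. So at most $CJ^2|X|^2\le m^C$ groups occur. Finally, Lemma 1(ii) and (7) give
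$$\|P\|_T\le\tfrac54\|P\|_{T_{\theta_0}}\le\tfrac54\max_G|P_G|+\tfrac1{16}\|P\|_T.\qquad∎$$

With fewer than $m^{5/4}$ points, we gather the pairs with small lags into clusters and extrapolate parallel to the diagonal.

**Lemma 4.** *There is an absolute constant $C_2\ge C_1$ such that for all integers $q\ge3$ and $m\ge4^q$ there is a design with at most $C_2m2^{q/2}$ points and*
$$\|P\|_T\le\exp(C_2m4^{-q})\max_{j<k}|P(x_j,x_k)|\qquad\text{for all }P\in\Pi_m.$$

*Proof.* Let $\lambda=M4^{-q}/128$, which is a positive integer. Take $K_c=1$ and $J_*=2q$. In the block $X_{r,s}$ put
$$d=\max(s-q,0),\qquad K=\lceil\lambda2^{-d/2}\rceil\le\lambda,\qquad W=K2^{-r}/M.$$
Since $r\le2q$, we have
$$W\le4^{-r}/128,\qquad W/D\le4^d.\tag{9}$$

*Size of the design.* Lemma 2 gives $|X_{r,s}|\le20M2^{-r}\big(1+\min(2^s,M2^{-s}/K)^{1/2}\big)$. For $s\le q$ we use the first entry of the minimum. For $s>q$ the second entry is at most $128\cdot2^{q-d/2}$. The total is thus at most $CM(q+2^{q/2})\le Cm2^{q/2}$.

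*Reduction to a line.* Let $P\neq0$, and apply Lemma 1(iii) with $\nu=4^q-1$. It suffices to prove the asserted inequality for $\tilde P$, which we normalize by $\|\tilde P\|_T=1$. There is $v=(x,y)\in T_{4^{-q}}\subset T_{\theta_0}$ with $|\tilde P(v)|=1$, and we may assume $x\le1-y$. In case (a), (7) gives a design pair at which $|\tilde P|\ge19/20$, and we are done.

In case (b) we have $s\le2q$. Set $f(u)=\tilde P(u,u+t')$. By (7) and (8), $t'>0$ and $|f(x)|\ge19/20$. Moreover $|f|\le1$ on $[0,b]$, where $b=1-t'\ge1-t\ge\max(2x,1/2)$. By (9) we have $W\le x/32$, so all $(u_l,u_l+t')$ lie in $T$ and are design pairs.

*Interpolation error.* On the complex disc $|z-x|\le16W$ we have $|z|\ge x/2$ and $|b-z|\ge b/4\ge1/8$. There we can write $z=b\sin^2\zeta(z)$, where $\zeta$ is analytic, $\zeta(x)$ is real and
$$|\zeta'(z)|=\tfrac12|z(b-z)|^{-1/2}\le2/\sqrt x.$$
The function $f(b\sin^2\zeta)$ is a trigonometric polynomial of degree at most $2^{-9}M$, bounded by one on $\mathbb R$. Since $W\le2K\sqrt x/M$, (P1) gives
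$$|f(z)|\le\exp\big(2^{-9}M\cdot32W/\sqrt x\big)\le e^{K/8}$$
on the disc. Let $If$ be the Lagrange interpolant of $f$ at $u_1,\dots,u_K$. Hermite's formula yields
$$|f(x)-If(x)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|z-x|=16W}\ \prod_{l=1}^K\frac{x-u_l}{z-u_l}\ \frac{f(z)}{z-x}\,dz\bigg|\le\Big(\frac{e^{1/8}}{15}\Big)^K\le\frac1{10}.$$
Hence $|If(x)|\ge1/2$.

*Extrapolation.* The absolute values of the Lagrange basis polynomials at $x$ sum to at most
$$\sum_{l=1}^K\frac{(W/\delta)^{K-1}}{(l-1)!\,(K-l)!}=\frac{(2W/\delta)^{K-1}}{(K-1)!}\le(2e\,4^d)^{K-1}.$$
Here we used $W/\delta=K\max(1,W/D)$, the bound (9), and $K^K/K!\le e^{K-1}$. Since $K-1\le\lambda2^{-d/2}$, the right-hand side is at most $e^{C\lambda}$, uniformly in $d$. Thus $\max_l|f(u_l)|\ge\frac12e^{-C\lambda}$. As $\lambda\simeq m4^{-q}\ge1$, the claim follows. ∎

### 6.3 Proof of Theorem 1

*The design.* If $p\ge C_1m^{5/4}$, apply Lemma 3 with $N=\min(\lfloor(C_1\tau)^{-2}\rfloor,\lceil\log m\rceil)$.

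Otherwise $\tau>1/C_1$. Let $q$ be the largest integer with $C_2m2^{q/2}\le p$. If $C_0\ge3C_2$, then $q\ge3$. Moreover $4^q\le m$ and $m4^{-q}\le4C_2^4\tau^4$. Apply Lemma 4, and let $\mathcal S$ consist of the single design pairs, so that $N=1$.

In either case, add arbitrary points to obtain exactly $p$. For $C_0$ large enough we have $\log(2|\mathcal S|)\le C\log m$, $(\log m)/N\le C(1+\tau^2\log m)$, and
$$\|P\|_T\le\Lambda\max_{G\in\mathcal S}|P_G|\quad\text{for all }P\in\Pi_m,\qquad\Lambda=2e^{C_0\tau^4}.\tag{10}$$

*The weights.* We use the norming set argument of Jetter, Stöckler and Ward (1999). By (10) and the Hahn–Banach theorem, for each $v\in T$ there are numbers $a_G(v)$ with
$$\sum_G|a_G(v)|\le\Lambda,\qquad\sum_Ga_G(v)P_G=P(v)\quad\text{for all }P\in\Pi_m.$$
The estimator $\hat\Gamma(v)=\sum_Ga_G(v)z_G$ has the form (3), and
$$\|\hat\Gamma-\Gamma\|_T\le(1+\Lambda)E_m(\Gamma)+\Lambda\max_G|z_G-\Gamma_G|.$$

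*The stochastic error.* Each $z_{j,k}$ is a U-statistic with kernel $\frac12(Y_{i,j}-Y_{i',j})(Y_{i,k}-Y_{i',k})$. It is therefore the average, over all orderings of the curves, of
$$\tilde z_{j,k}=\frac1{n'}\sum_{i=1}^{n'}\big(\tilde Z_i(x_j)+\tilde\epsilon_{i,j}\big)\big(\tilde Z_i(x_k)+\tilde\epsilon_{i,k}\big),\qquad n'=\lfloor n/2\rfloor.$$
Here $\tilde Z_i=(Z_{2i}-Z_{2i-1})/\sqrt2$, and $\tilde\epsilon_{i,j}$ is defined in the same way. By convexity it suffices to bound $\mathbb E\max_G|\tilde z_G-\Gamma_G|$ for each ordering. There are three contributions.

1. The functions $\tilde Z_i(x)\tilde Z_i(y)$ are i.i.d. with mean $\Gamma$, and their $\beta$-Hölder norms have bounded second moments. By symmetrization and Dudley's entropy bound, their average has expected sup-norm distance at most $Cn^{-1/2}$ from $\Gamma$ (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). The same term occurs in Berger and Holzmann (2024).
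2. Given the $\tilde Z_i$, the mixed terms in $\tilde z_G$ form a sub-Gaussian variable with variance proxy at most $2\sigma^2\sum_i\|\tilde Z_i\|_{[0,1]}^2/(n'^2N)$, because the $2N$ points of $G$ are distinct. The expected maximum over $\mathcal S$ is at most $C\sqrt{\log m/(nN)}$.
3. The products of errors form an average of $n'N$ independent, centered, sub-exponential variables. By Bernstein's inequality the expected maximum is at most $C\sqrt{\log m/(nN)}+C\log m/(nN)$.

Since $\log m\le n$, the sum is at most $Cn^{-1/2}(1+\tau\sqrt{\log m})$. This proves the risk bound.

*The Gaussian classes.* Let $Z\in\mathcal G(\psi,L)$. Apply (P3) to the differences of best approximations to $\Gamma$ of degrees $2^l$ and $2^{l+1}$, and sum over $l$. Since $\psi(m)\lesssim m^{-4}$, this shows that $\Gamma$ is Lipschitz on $T$, uniformly over the class. Hence $\mathbb E(Z(x)-Z(y))^2\le C|x-y|$. Gaussianity and Kolmogorov's criterion give Assumption 1 with $\beta=1/4$ and a uniform $C_Z$. ∎

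### 6.4 Proof of Theorem 2

We need whole spaces of polynomials that decrease quickly outside a window. For single polynomials of this kind see Ivanov and Totik (1990).

**Lemma 5.** *Let $K\in\mathbb N$ and $0<h\le1$. There are spaces $U(K,h)$ and $V(K,h)$ of univariate polynomials, each of dimension $K+1$, with degrees at most $20K/h$ and $20K/\sqrt h$ respectively, such that*
$$|f(u)|\le\min(1,h/|u|)^K\|f\|_{[-h,h]}\qquad\text{for }f\in U(K,h),\ |u|\le1,$$
$$|g(t)|\le\min(1,h/t)^K\|g\|_{[0,h]}\qquad\text{for }g\in V(K,h),\ 0\le t\le1.$$

*Proof.* Choose an odd $\nu\in[8/h,10/h]$, and let $U(K,h)$ consist of all $f=QS_\nu^{2K}$ with $\deg Q\le K$. By (6), $|Q|\le4^K\|f\|_{[-h,h]}$ on $[-1/\nu,1/\nu]$. For $h\le|u|\le1$, (P2) and (6) then give
$$|f(u)|\le(2\nu|u|)^K\,4^K\,(\nu|u|)^{-2K}\|f\|_{[-h,h]}\le(h/|u|)^K\|f\|_{[-h,h]}.$$
For $V(K,h)$, write the even elements of $U(2K,\sqrt h)$ as $g(u^2)$. ∎

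Call $x_0\in[1/4,1/2]$ *typical* for the design if
$$\#\{j:|x_j-x_0|\le R\}\le48pR\qquad\text{for all }R>0.\tag{11}$$
The weak-type Hardy–Littlewood inequality, applied to the counting measure of $X$, shows that (11) fails on a set of measure at most $3p/(24p)=1/8$. So the typical points have measure at least $1/8$. We write
$$Q_X(P)=\sum_{j\le k}P(x_j,x_k)^2,$$
where the diagonal is included.

**Lemma 6.** *There are absolute constants $C$ and $c_0\in(0,1]$ such that for $8000\le m\le p$ and every design with $p$ points there are $2\le H\le m$ and $P_1,\dots,P_H\in\Pi_m$ with*
$$\|P_l\|_T=1,\qquad\|P_l-P_{l'}\|_T\ge\tfrac12\ \ (l\ne l'),\qquad Q_X(P_l)\le C\,\tau^{-2}e^{-2c_0\tau^4}\,\frac{\log H}{\log m}.$$

*Proof.* Put $C_3=192^2\cdot40^{5/2}$ and
$$K=\max\big(2,\lfloor\tau^4/(2C_3)^2\rfloor\big),\qquad h=40K/m,\qquad K'=\lfloor m\sqrt h/40\rfloor.$$
Since $\tau^4\le m$, we have $h\le1/100$, and hence $K'\ge K$.

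*A localized space.* Fix a typical $x_0$. Let $\mathcal V$ be spanned by the products $f(x-x_0)g(y-x)$ with $f\in U(K,h)$ and $g\in V(K',h)$. Each factor has degree at most $m/2$, so $\mathcal V\subset\Pi_m$. Its dimension satisfies
$$\dim\mathcal V=(K+1)(K'+1)\ge K^{3/2}\sqrt{m/40}.$$
For $v=(x,y)\in T$ let $\Delta(v)=\max(|x-x_0|,y-x)$. The box $\{|x-x_0|\le h,\ 0\le y-x\le h\}$ lies in $T$. Applying Lemma 5 in one variable after the other shows that each $P\in\mathcal V$ attains $\|P\|_T$ in this box, and that
$$|P(v)|\le\min(1,h/\Delta(v))^K\,\|P\|_T,\qquad v\in T.\tag{12}$$

*A trace bound.* Let $\varepsilon=\min\{Q_X(P):P\in\mathcal V,\ \|P\|_T=1\}$. To bound $\varepsilon$ we may assume $\varepsilon>0$. Take a basis $(e_l)$ of $\mathcal V$ that is orthonormal for $Q_X$, and set
$$\Phi(v)=\sum_le_l(v)^2=\sup_{0\ne P\in\mathcal V}\frac{P(v)^2}{Q_X(P)}.$$
Then $\sum_{j\le k}\Phi(x_j,x_k)=\dim\mathcal V$. Each summand is at most one. By (12) it is also at most $\varepsilon^{-1}\min(1,h/\Delta)^{2K}$.

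By (11), at most $(96pR)^2$ pairs $j\le k$ satisfy $\Delta(x_j,x_k)\le R$. Split the sum into the region $\Delta\le2h$ and the shells $2^lh<\Delta\le2^{l+1}h$, $l\ge1$. This gives
$$\dim\mathcal V\le(192ph)^2\Big(\min(1,\varepsilon^{-1})+\varepsilon^{-1}\sum_{l\ge1}4^{-l(K-1)}\Big),$$
and therefore
$$1\le\frac{C_3\sqrt K}{\tau^2}\Big(\min(1,\varepsilon^{-1})+8\cdot4^{-K}\varepsilon^{-1}\Big).$$
If $\tau^4\ge8C_3^2$, the prefactor is at most $1/2$, so $\varepsilon\le8\cdot4^{-K}\le32\exp(-\tau^4/(4C_3^2))$. Otherwise $K=2$ and $\varepsilon\le3C_3\tau^{-2}$. With $c_0=1/(16C_3^2)$, both cases give
$$(1+\tau^4)\,\varepsilon\le C\tau^{-2}e^{-2c_0\tau^4}.\tag{13}$$

*Many locations.* Choose a maximal set of typical points with mutual distances at least $3h$. Its size $H$ satisfies $2\le1/(48h)\le H\le m$. Let $P_l$ attain the minimum $\varepsilon$ for the $l$-th point. On the box where $|P_l|$ reaches one, (12) gives $|P_{l'}|\le2^{-K}\le1/4$ for $l'\ne l$. This proves the separation. Finally,
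$$\log m\le\log H+\log(1920K)\le C(1+\tau^4)\log H,$$
and (13) yields the bound on $Q_X(P_l)$. ∎

Next we turn functions on $T$ into covariance kernels. Let
$$\Gamma_0(x,y)=\tfrac L4(1+x\wedge y),\qquad F^{\rm s}(x,y)=F(x\wedge y,\,x\vee y).$$

**Lemma 7.** *If $F\in C^2(T)$ and its partial derivatives of orders $0$, $1$ and $2$ are bounded by $L/16$, then $\Gamma_0+F^{\rm s}$ is positive semidefinite and bounded by $L$.*

*Proof.* The bound is clear. The fundamental theorem of calculus gives
$$\begin{aligned}F^{\rm s}(x,y)={}&F(0,0)+\int_0^x\partial_2F(0,s)\,ds+\int_0^y\partial_2F(0,s)\,ds+\int_0^{x\wedge y}(\partial_1F-\partial_2F)(s,s)\,ds\\&+\int_0^x\!\!\int_0^y\partial_1\partial_2F(s\wedge s',s\vee s')\,ds'\,ds.\end{aligned}$$
For a finitely supported signed measure $\xi$ on $[0,1]$, put $g_0=\xi([0,1])$ and $g(s)=\xi((s,1])$. Then
$$\Big|\iint F^{\rm s}\,d\xi\,d\xi\Big|\le\frac L{16}\big(g_0^2+2|g_0|\|g\|_{L_2}+3\|g\|_{L_2}^2\big)\le\frac L4\big(g_0^2+\|g\|_{L_2}^2\big)=\iint\Gamma_0\,d\xi\,d\xi.\qquad∎$$

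**Lemma 8.** *Let $m\ge1$, $H\ge2$ and $\varepsilon\ge0$. Suppose that $P_1,\dots,P_H\in\Pi_m$ have norm one on $T$, mutual distances at least $1/2$, and $Q_X(P_l)\le\varepsilon$. Then*
$$R_n(X;\mathcal G(\psi,L))\ge c\min\Big(\psi(m),\sqrt{\frac{\log H}{n\varepsilon}}\Big),\qquad c=c(\psi,L,\sigma)>0.$$

*Proof.* Let $\eta$ be $c_1$ times this minimum. Set $\mu=0$ and $\Gamma_l=\Gamma_0+\eta P_l^{\rm s}$. By (P3) and the boundedness of $m^4\psi(m)$, Lemma 7 applies if $c_1\le L$ is small enough. We have $E_d(\Gamma_l)\le\eta\le L\psi(d)$ for $1\le d<m$, and $E_d(\Gamma_l)=0$ for $d\ge m$. So the centered Gaussian processes with kernels $\Gamma_0,\dots,\Gamma_H$ belong to $\mathcal G(\psi,L)$. These kernels have mutual distances at least $\eta/2$.

Let $\Sigma_l\succeq\sigma^2I$ be the covariance matrix of one observed curve under $\Gamma_l$, and let $A_l=\Sigma_l-\Sigma_0$. Bounding the Kullback–Leibler divergence by its symmetrized version gives
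$$\mathrm{KL}\big(\mathcal N(0,\Sigma_l)\,\|\,\mathcal N(0,\Sigma_0)\big)\le\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}A_l\Sigma_l^{-1}A_l\big)\le\frac{\|A_l\|_F^2}{2\sigma^4}\le\frac{\eta^2\varepsilon}{\sigma^4}.$$
For $n$ curves and small $c_1$, the divergence is thus at most $(\log H)/10$. Under this condition, Theorem 2.5 of Tsybakov (2009) states that every estimator has error at least $\eta/4$, under one of the hypotheses, with probability bounded below by an absolute constant. ∎

*Proof of Theorem 2.* Lemmas 6 and 8 give (4) with $m_0=8000$.

For the term $\psi(p)$ in (5), normalize $\prod_j(x-x_j)\in\Pi_p$ to a polynomial $P$ of norm one. Apply Lemma 8 to $P$ and $-P$ with $\varepsilon=0$.

For the term $n^{-1/2}$ we follow Berger and Holzmann (2024) and compare two constant kernels, $L/2$ and $(1+n^{-1/2})L/2$. The covariance matrices of an observed curve have the same eigenvectors. They differ in one eigenvalue, by a factor in $[1,1+n^{-1/2}]$. The divergence for $n$ curves is therefore bounded, and the two-point method applies. ∎

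### 6.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $C_*=\max(1,C_0/\rho)$.

(i) For the upper bound apply Theorem 1 with $m=\lceil\log n/(2\rho)\rceil$. Then $E_m(\Gamma)\le Ln^{-1/2}$ and $\tau\simeq\tau_n$. Considering $\tau\le1$ and $\tau>1$ separately shows that $e^{C_0\tau^4}\lesssim1+\tau e^{C_0\tau^4}\sqrt{\log m}$, which gives the claim.

For the lower bound take $m=\lfloor a\log n\rfloor$ with $a=\min(1/(4\rho),1/8)$. Then $\psi(m)\ge n^{-1/4}$. Since $\tau^4\le m$, the second entry of the minimum in (4) is the smaller one for large $n$. Combine this with (5).

(ii) The lower bound is (5). For the upper bound take $m=\lfloor ap\rfloor$, where $0<a\le1/C_0$ is so small that $C_0a^5\le\min(\rho a/2,\,1/(4C_*))$. If $m<2$, then $p$ is bounded and the zero estimator suffices. Otherwise use $\tau^4\le a^5p$ and $n^{-1/2}\le e^{-p/(2C_*)}$ in Theorem 1. The risk is at most
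$$Ce^{C_0a^5p}\big(e^{-\rho ap}+p\,e^{-p/(2C_*)}\big)\le Ce^{-cp}.$$

The last assertion follows from (i), because $R^*_{n,p}$ is non-increasing in $p$. ∎

The discretization term in Theorem 4 comes from a cell that contains no design pair.

**Lemma 9.** *Let $\gamma\ge4$, $x_0\in[1/4,1/2]$ and $0<2h\le s_0\le1/4$. Suppose that no design pair satisfies both $|x_j-x_0|<h$ and $|\sqrt{x_k-x_j}-s_0|<h$. Then $R_n(X;\mathcal B(\gamma,L))\ge c(\gamma,L)\,h^\gamma$.*

*Proof.* Fix a smooth $\phi$ supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$, and put
$$F(x,y)=\phi\Big(\frac{x-x_0}h\Big)\,\phi\Big(\frac{\sqrt{y-x}-s_0}h\Big).$$
Then $\|F\|_T=1$, and $F^{\rm s}$ vanishes on $X\times X$. On the support of $F$ we have $y-x\ge h^2$, so its derivatives up to order two are $O(h^{-4})$.

If $mh\ge1$, apply (P4) with $r=\lceil\gamma\rceil$ and degree $\lfloor m/2\rfloor$ to the first factor and to the smooth even function $s\mapsto\phi((|s|-s_0)/h)$. An even polynomial in $\sqrt{y-x}$ is a polynomial in $y-x$. Hence $E_m(F)\le C(mh)^{-\gamma}$. This bound is trivial if $mh<1$.

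By Lemma 7 and $\gamma\ge4$, both $\Gamma_0$ and $\Gamma_0+ch^\gamma F^{\rm s}$ define processes in $\mathcal B(\gamma,L)$ for small $c$. They induce the same distribution of the data. ∎

*Proof of Theorem 4.* Put $m_*=(np^2/\log(np))^{2/(4\gamma+5)}$, so that the intermediate term in (2) is $m_*^{-\gamma}$.

For the upper bound apply Theorem 1 with $m=\lfloor\min(p^{4/5},m_*,n^{1/(2\gamma)})\rfloor$. Its conditions hold for large $n$ and $p$, and $\tau\le1$. The term $m^{-\gamma}$ has order (2), and $\tau\sqrt{\log m/n}\le m_*^{-\gamma}$.

The lower bound $n^{-1/2}$ is contained in (5). The intermediate term matters only if $m_*\le p^{4/5}$. In that case (4) with $m=\lfloor m_*\rfloor$ gives the bound $cm_*^{-\gamma}$, since $\log m\simeq\log(np)$.

For the first term let $h=ap^{-4/5}$ with a small absolute constant $a$, and let $x_0$ be typical. By (11), at most $(144ph)^2$ design pairs have both points within $3h$ of $x_0$. Their values $\sqrt{x_k-x_j}$ leave an open subinterval of $[\sqrt h,\sqrt{2h}]$ free, of length at least
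$$\frac{0.4\sqrt h}{(144ph)^2+1}=\frac{0.4\,h}{144^2a^{5/2}+\sqrt h}\ge2h.$$
Lemma 9 applies with $s_0$ equal to its midpoint and gives the bound $cp^{-4\gamma/5}$. ∎

### 6.6 Proofs of Theorem 5 and Proposition 6

*Proof of Theorem 5.* Let $\delta=\kappa/p$, and assume that $p$ is so large that $\sqrt\delta\le1/7$. The first bound is Lemma 9 with $x_0=1/2$, $h=\sqrt\delta/3$ and $s_0=2h$.

For the second, let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. With $t=y-x$, put
$$P(x,y)=t\;\mathrm{Ch}_m\Big(\frac{1+\delta-2t}{1-\delta}\Big)\big(4x(1-x)\big)^m\in\Pi_{3m+1}.$$
On $T$ we have $|P|\le1$ if $t=0$ or $t\ge\delta$. For $0<t<\delta$, the Chebyshev factor is at most $(4/3)^m$ by (P2). A design pair with such a lag has $x_j\notin[1/4,3/4]$, so its last factor is at most $(3/4)^m$. Hence $Q_X(P)\le p^2$.

At $x=1/2$ and $t=\delta/2$, the argument of $\mathrm{Ch}_m$ is $1/(1-\delta)\ge\cosh\sqrt\delta$. Therefore $\|P\|_T\ge\delta e^{m\sqrt\delta}/4$. Lemma 8, applied to $\pm P/\|P\|_T$, gives
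$$R_n(X;\mathcal A(\rho,L))\ge c\min\Big(e^{-3\rho m},\ n^{-1/2}p^{-2}e^{m\sqrt{\kappa/p}}\Big).$$
Take $m=\lfloor a\log n\rfloor$ with $a=1/(6\rho+2)$. The second entry is then the smaller one, which proves the bound.

The $\sqrt n$-rate forces $p\to\infty$ by (5). The bound then forces $\log n\lesssim\sqrt p\log p$, which gives the last assertion. ∎

*Proof of Proposition 6.* Let $m=\max(2,\lceil\log n/(2\rho)\rceil)$ and $N=\lceil\log m\rceil$. Use the $O(Nm)$ design points $\sin^2(l/(16Nm))$ with $l\in\mathbb N_0$ and $l\le8\pi Nm$.

Given $\alpha_1,\alpha_2\in[0,\pi/2]$, choose $N$ consecutive even indices whose angles are within $1/(8m)$ of $\alpha_1$. Likewise choose $N$ consecutive odd indices for $\alpha_2$. Matching them in order gives $N$ pairs in the square that involve $2N$ distinct design points.

For $P\in\Pi_m$, the function $P(\sin^2\alpha_1,\sin^2\alpha_2)$ is a trigonometric polynomial of degree at most $2m$ in each variable. By (P1), its average over these pairs differs from its value at $(\alpha_1,\alpha_2)$ by at most $\frac12\|P\|_{[0,1]^2}$. So (10) holds on the square with $\Lambda=2$ and $O(N^2m^2)$ groups. The rest of the proof of Theorem 1 applies unchanged and gives the risk bound $C(e^{-\rho m}+n^{-1/2})\le Cn^{-1/2}$. ∎
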